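# The Cost of Look-Ahead in Content Recommendation: Beyond NP-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

In the content recommendation problem of Besbes, Gur and Zeevi, a provider shows $\ell$ links per page for up to $T$ pages, never recommends an article already read, and maximizes the expected value of clicks. The problem was shown to be NP-hard for arbitrary click probabilities. We study it, for each fixed $\ell\ge2$, in the logit model where an article is described only by its engageability, clickability and click value. We construct instances that are PSPACE-hard although these triples all lie in an arbitrarily small prescribed open set.

We then determine the cost of exact look-ahead. For arbitrary click probabilities, $\ell^{T^2/4+O(T)}$ continuation plans per host and epoch serve all reading histories optimally, and they can be computed in that time up to a polynomial factor. Our examples require $\ell^{T^2/4-O(T\log T)}$ plans. Improving the constant $1/4$ in the running time would give an exponential improvement over exhaustive search for satisfiability of polylogarithmic-depth circuits. There is also no fully polynomial approximation scheme unless FPT = W[1]. The constructions use click values that are arbitrarily close to one another, but not equal.

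KEYWORDS: content recommendation, dynamic assortment selection, multinomial logit, look-ahead, computational complexity.

## 1 Introduction

### 1.1 Background and motivation

A reader who follows a recommended link reaches an article that hosts the next recommendation. Besbes, Gur and Zeevi (2016), henceforth BGZ, capture this by giving each article two coordinates in a *content space*. *Clickability* governs clicks to the article, and *engageability* governs clicks from it. They formulate the content recommendation problem (CRP), prove it NP-hard, and propose a policy that looks one step ahead.

**What the known hardness leaves open.** The reduction in BGZ uses one link per page, and click probabilities equal to zero or one according to an arbitrary directed graph. The content space is far more restrictive. Without interaction terms, all hosts rank the candidate links in the same order of click probability. One could hope that this structure permits efficient optimization, especially when articles are similar and clicks are rare.

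**Main questions.** Does the content space make the CRP tractable? If it does not, how fast must the cost of exact look-ahead grow with its depth?

### 1.2 Main contributions

We fix $\ell\ge2$. All our lower bounds hold without interaction terms, for any fixed position effects, and with the triples (engageability, clickability, click value) confined to any prescribed open set. In particular, they hold at every level of the click-through rate.

**Hardness throughout the content space.** The decision version of the CRP is PSPACE-complete under these restrictions, and finding an optimal first assortment is PSPACE-hard.

**The cost of look-ahead.** Backward induction over sets of read articles uses $|\mathcal X_0|^{\Theta(T)}$ states when the catalog $\mathcal X_0$ is large. We give an exact algorithm whose running time is $\ell^{T^2/4+O(T)}$ times a fixed polynomial. An example shows, unconditionally, that the number of plans it stores has the best possible leading exponent. The same is true of its running time, under a hypothesis on circuit satisfiability stated in §5.2.

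**Limits on approximation.** There is no fully polynomial approximation scheme unless FPT = W[1]. For bounded parameters, relative error $\varepsilon$ is attainable in time $\exp(O(\log^2(1/\varepsilon)))$ times a polynomial. The power two is optimal under the Satisfiability Hypothesis.

### 1.3 Relation to literature

**Assortment planning and ranking.** The closest earlier result is Proposition 1 of BGZ, described above. The single-period logit problem with a cardinality constraint is polynomially solvable (Rusmevichientong et al. 2010). So is ranking in the cascade model, where an item also has a click parameter, a continuation parameter and a value (Aggarwal et al. 2008, Kempe and Mahdian 2008). NP-hardness is known for other multi-period logit problems (Caro et al. 2014, He et al. 2024). We are not aware of a published PSPACE-hardness result, or a tight bound in the horizon, for the CRP.

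**Games and path problems.** Storing a truth assignment in used-up moves and testing it at the end of play comes from Schaefer's (1978) treatment of Geography. Replacing the opponent by chance comes from Papadimitriou (1985). Encoding a block of variables by one choice is standard; see Pătraşcu and Williams (2010). Our algorithm extends Monien's (1985) search trees from paths to adaptive plans, and our accounting by potentials is a form of reward shaping (Ng et al. 1999). The main new step is to realize these games with nearly identical logit articles while adding only logarithmically many epochs.

**Structure of the paper.** The model is in §2 and the algorithm in §3. The construction is described in §4 and applied in §5, and §6 concludes. The proofs of the propositions are in the companion that follows the references.

## 2 The content recommendation problem

### 2.1 General formulation

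We use the formulation of BGZ with one reader type. An instance has a set of articles $\mathcal X_0$, click values $w_y\ge0$, a landing article $x_0$, and a horizon $T\le|\mathcal X_0|-\ell$.

A *history* at epoch $t$ is a sequence $(x_0,\dots,x_{t-1})$ of distinct articles. Its last article $x=x_{t-1}$ is the *host*. The provider offers an ordered list $A=(y_1,\dots,y_\ell)$ of distinct unread articles. The reader clicks $y\in A$ with probability $\mathbb P_{x,y}(A)$, which earns $w_y$ and extends the history. With the remaining probability the visit ends.

A *plan* for $\tau$ epochs specifies an assortment after each sequence of fewer than $\tau$ clicks, and never offers an article clicked earlier in that sequence. A *continuation* of a history at epoch $t$ is a plan for $T-t+1$ epochs that offers no article of the history. Its expected value depends on the history only through the host. We write $V^*$ for the largest value of a continuation of $(x_0)$. A policy that looks $T-1$ steps ahead solves such a problem at each page.

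The input length is $N$. Values and probabilities are rational and computable from the input in polynomial time. All algorithms are deterministic, and implied constants may depend on $\ell$.

### 2.2 Content space

Without interaction terms, the choice model of BGZ is

$$
\mathbb P_{x,y_j}(A)=\frac{\lambda_j b_xc_{y_j}}{1+\sum_{i=1}^{\ell}\lambda_i b_xc_{y_i}}. \tag{1}
$$

Here $b_x=e^{\beta_x}$ encodes engageability, $c_y=e^{\gamma_y}$ encodes clickability, and $\lambda_j>0$ is the effect of position $j$. Absorbing constants into $b_x$, we take $\sum_j\lambda_j=1$.

Throughout, fix $\ell\ge2$, rational position effects, and a nonempty open set $\mathcal O\subset(0,\infty)^3$. An *$\mathcal O$-instance* is an instance obeying (1) in which every $(b_y,c_y,w_y)$ is a rational point of $\mathcal O$.

## 3 Exact look-ahead

A history affects the future only through its host and the articles it excludes. Many histories can therefore share one optimal continuation.

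**Proposition 1 (Upper bound).** *For arbitrary click probabilities, and for each epoch $t$ and host $x$, some family of at most $2^T\ell^{T^2/4}$ plans contains an optimal continuation of every history at epoch $t$ with host $x$. These families, an optimal plan and $V^*$ can be computed in time $\ell^{T^2/4+O(T)}N^{O(1)}$.*

A plan for the last $\tau$ epochs contains about $\ell^\tau$ links, and the earlier history excludes $T-\tau$ articles. This leads to the exponent $\tau(T-\tau)$, which is largest halfway through the visit.

## 4 Encoding games in the content space

### 4.1 Register games

A *register game* is played on a graph with layers $1,\dots,R$. The first layer consists of a single root. There are three kinds of nodes.

- A *fork*, in a layer $t<R$, has at least $\ell$ arcs to layer $t+1$, possibly parallel. The provider selects $\ell$ distinct arcs, and an adversarial reader follows one.
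- A *register* $r$, in a layer $t\le R-2$, has values $0,\dots,L_r-1$ and one successor $r^+$ in layer $t+1$. The provider writes one value in $r$, and play moves to $r^+$.
- Every node of layer $R$ is a *test*, labeled by a register $r$ and one of its values $u$. The provider wins there if and only if $u$ was not written in $r$.

The *size* of the game is the total number of nodes, arcs and register values.

We represent the game by one article for each arc leaving a fork, $\ell$ copies of an article $(r,u)$ for each register value, a landing article, and some auxiliary articles. The landing article *points to* the root, an arc article points to its head, and a copy of $(r,u)$ points to $r^+$. The articles *legal* at a node are:

- at a fork, its outgoing arcs;
- at a register $r$, all copies of all its values;
- at a test labeled $(r,u)$, the $\ell$ copies of $(r,u)$.

A history at an epoch $t\le R$ is *legal* if each clicked article was legal at the node its host pointed to. Such a history describes a position in layer $t$ of the game. A continuation of it is *legal* if it offers only legal articles through epoch $R$.

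**Observation.** *A legal history has a legal continuation if and only if the provider can force a win from its position.*

To see this, follow a winning strategy, offering at each register all copies of the value to be written. At the final test, all $\ell$ required copies are unread. Conversely, a legal continuation defines a strategy: select the offered arcs at forks, and write the value of the first link at registers. At each test reached, the continuation offers all $\ell$ copies, so that value was not written.

### 4.2 The embedding

**Proposition 2 (Embedding).** *Given a register game of size $n$ with $R$ layers and $k$ registers, one can construct in polynomial time an $\mathcal O$-instance representing it, with horizon*

$$
T=R+O(\log(R+k)),\qquad T>R,
$$

*together with rational thresholds $\theta_t(x)$ and a rational $\sigma\ge2^{-O(R)}n^{-O(1)}$. For every legal history at an epoch $t\le R$ with host $x$:*

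1. *if a legal continuation exists, some continuation has value at least $\theta_t(x)+\sigma$;*
2. *every continuation that is not legal has value at most $\theta_t(x)-\sigma$.*

The construction uses the saturation in (1). A more engaging host favors a slightly less clickable link with a slightly higher payoff. We tune this tradeoff so that each host favors one particular clickability. Engageability then acts as the address of the next article.

A register is more delicate. Its articles must be almost tied when a value is written, yet individually addressable when it is tested. The approach of the horizon provides the distinction: payoffs that are affine in $1/c$ at the first use become strictly concave at the second. Writing a value thus takes a single epoch, which is needed for the constant $1/4$.

## 5 Limits of look-ahead

### 5.1 A matching example and hardness

**Proposition 3 (Matching example).** *For infinitely many $T$ there is an $\mathcal O$-instance of horizon $T$ with at least $\ell^{T^2/4-O(T\log T)}$ histories, all having the same epoch and host, no two of which share an optimal continuation.*

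Thus any table of plans that covers all feasible histories must be essentially as large as the one in Proposition 1. This uses no complexity assumption.

**Proposition 4 (Hardness in every open set).** *Deciding whether $V^*$ exceeds a given rational number is PSPACE-complete on $\mathcal O$-instances. Finding an optimal first assortment is PSPACE-hard.*

With one link, a plan is a single path and the decision problem is in NP. The restriction $\ell\ge2$ is therefore necessary unless NP = PSPACE.

### 5.2 Running time and approximation

Refutations of the Exponential Time Hypothesis and its strong form were announced in 2026 (see MIT Hardness Group et al. 2026, Kundu et al. 2026), and we use neither. Besides FPT ≠ W[1], we use two hypotheses that, to our knowledge, remain open.

- **Satisfiability Hypothesis** (Stearns and Hunt 1990). For no $\eta>0$ can satisfiability of CNF formulas of length $L$ be decided in time $O(2^{L^{1-\eta}})$.
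- **NC-SETH** (Abboud et al. 2016). For no $\eta>0$ can satisfiability of polynomial-size, polylogarithmic-depth circuits with $m$ inputs be decided in time $O(2^{(1-\eta)m})$.

An algorithm has *error $\varepsilon$* if it maps an instance and a history to an assortment, and the resulting plan earns at least $(1-\varepsilon)V^*$. Its running time is measured per assortment. An algorithm is *exact* if it has error zero or computes $V^*$.

**Proposition 5 (Optimality of the exponent).** *Let $0<\eta<1/4$.*

1. *Under NC-SETH, no exact algorithm for $\mathcal O$-instances runs in time $\ell^{(1/4-\eta)T^2}N^{O(1)}$.*
2. *Under the Satisfiability Hypothesis, none runs in time $2^{O(T^{2-\eta})}N^{O(1)}$.*

**Proposition 6 (Cost of accuracy).** *Consider algorithms that receive an $\mathcal O$-instance and $\varepsilon\in(0,1/2)$, and have error $\varepsilon$.*

1. *Unless FPT = W[1], none runs in time polynomial in $N$ and $1/\varepsilon$.*
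2. *Under the Satisfiability Hypothesis, none runs in time $\exp(O(\log^{2-\eta}(1/\varepsilon)))N^{O(1)}$, for any $\eta\in(0,1)$.*
3. *If $\mathcal O$ has compact closure in $(0,\infty)^3$, one runs in time $\exp(O(\log^{2}(1/\varepsilon)))N^{O(1)}$.*

## 6 Concluding remarks

With two or more links, no open region of article parameters makes the CRP tractable unless P = PSPACE. The case for limited look-ahead therefore holds inside the content space, and not only for arbitrary networks. The value gaps in our instances are exponentially small in the horizon, so the results are consistent with the good performance that BGZ report for one-step look-ahead.

We do not settle the case in which (1) holds and all click values are exactly equal. Our construction uses small differences in value to set an article's two addresses independently.

## References

- Abboud, A., T. D. Hansen, V. Vassilevska Williams, and R. Williams (2016). Simulating branching programs with edit distance and friends. *STOC*. arXiv:1511.06022.
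- Aggarwal, G., J. Feldman, S. Muthukrishnan, and M. Pál (2008). Sponsored search auctions with Markovian users. *WINE*.
- Besbes, O., Y. Gur, and A. Zeevi (2016). Optimization in online content recommendation services: Beyond click-through rates. *Manufacturing & Service Operations Management* 18, 15–33.
- Caro, F., V. Martínez-de-Albéniz, and P. Rusmevichientong (2014). The assortment packing problem. *Management Science* 60, 2701–2721.
- Downey, R. G. and M. R. Fellows (1995). Fixed-parameter tractability and completeness II. *Theoretical Computer Science* 141, 109–131.
- He, T., Y. Zhang, and H. Zheng (2024). Assortment optimization under history-dependent effects. arXiv:2408.10967.
- Kempe, D. and M. Mahdian (2008). A cascade model for externalities in sponsored search. *WINE*.
- Kundu, M., F. Panolan, S. Saurabh, J. Xue, and M. Zehavi (2026). After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668.
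- MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch (2026). ETH is dead, long live SH. arXiv:2611.02650.
- Monien, B. (1985). How to find long paths efficiently. *Annals of Discrete Mathematics* 25, 239–254.
- Ng, A. Y., D. Harada, and S. Russell (1999). Policy invariance under reward transformations. *ICML*.
- Papadimitriou, C. H. (1985). Games against nature. *Journal of Computer and System Sciences* 31, 288–301.
- Pătraşcu, M. and R. Williams (2010). On the possibility of faster SAT algorithms. *SODA*.
- Rusmevichientong, P., Z.-J. M. Shen, and D. B. Shmoys (2010). Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research* 58, 1666–1680.
- Schaefer, T. J. (1978). On the complexity of some two-person perfect-information games. *Journal of Computer and System Sciences* 16, 185–225.
- Stearns, R. E. and H. B. Hunt III (1990). Power indices and easier hard problems. *Mathematical Systems Theory* 23, 209–225.
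- Stockmeyer, L. J. and A. R. Meyer (1973). Word problems requiring exponential time. *STOC*.

# Companion: Proofs

## A The upper bound

**Proof of Proposition 1.** For each article $x$ and each $\tau=1,\dots,T$, we build a search tree $\mathcal T(x,\tau)$. A node has a label $S'\subseteq\mathcal X_0$. It stores a best plan for $\tau$ epochs from host $x$ among those offering no article of $S'\cup\{x\}$, together with its value. The root has label $\emptyset$. If $|S'|<T-\tau$, the node has a child labeled $S'\cup\{y\}$ for each article $y$ appearing in its plan. Such plans exist because $|\mathcal X_0|\ge T+\ell$.

The tree supplies a best plan avoiding $S\cup\{x\}$ for any $S$ with $|S|\le T-\tau$. Start at the root and maintain $S'\subseteq S$. If the stored plan avoids $S$, it is optimal, since it is best in a larger class. Otherwise it offers some $y\in S\setminus S'$, and we move to the child $S'\cup\{y\}$. Taking $\tau=T-t+1$ and $S=\{x_0,\dots,x_{t-2}\}$ gives an optimal continuation of any history at epoch $t$ with host $x$.

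A plan contains at most $\ell+\dots+\ell^\tau\le2\ell^\tau$ articles. The number of nodes is therefore at most

$$
2(2\ell^\tau)^{T-\tau}\le2^T\ell^{T^2/4}.
$$

We build the trees in increasing order of $\tau$. To fill the node $S'$ of $\mathcal T(x,\tau)$, query $\mathcal T(y,\tau-1)$ with $S'\cup\{x\}$ for each $y\notin S'\cup\{x\}$. Let $U_y$ be the value returned, with $U_y=0$ when $\tau=1$. Then maximize $\sum_{y\in A}\mathbb P_{x,y}(A)(w_y+U_y)$ over the at most $|\mathcal X_0|^\ell$ assortments of these articles.

The polynomially many probabilities and click values have a common denominator $C$ of polynomial length, and every plan value is a multiple of $C^{-(T+1)}$. Each node thus takes time $\ell^{O(T)}N^{O(1)}$. ∎

## B The embedding

**Proof of Proposition 2.** Choose a rational point $(b^\circ,c^\circ,w^\circ)\in\mathcal O$, and set

$$
p=\frac{b^\circ c^\circ}{1+b^\circ c^\circ},\qquad q=1-p.
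$$

Rescale the unit of value so that $w^\circ=q/p$. We describe an article by a *source address* $s_y$, a *destination address* $d_y$ and its value $w_y$, where

$$
b_y=b^\circ e^{d_y},\qquad c_y=c^\circ e^{-s_y}.
$$

We first use real parameters and round them in Step 6. Implied constants depend only on $\ell$, the position effects and the chosen point. A sufficiently large integer constant $Z_0$ is fixed last.

**Step 1: Reduced costs.** Let $M(z)=1+(q/p)e^z$, so that $M(s_y-d_x)=1+1/(b_xc_y)$. For any numbers $W_t(x)$ with $W_{T+1}\equiv0$, define

$$
\Delta_t(x,y)=M(s_y-d_x)W_t(x)-w_y-W_{t+1}(y).
$$

By (1) and $\sum_j\lambda_j=1$, every assortment satisfies $\sum_{y\in A}\mathbb P_{x,y}(A)M(s_y-d_x)=1$. Hence

$$
W_t(x)=\sum_{y\in A}\mathbb P_{x,y}(A)\big(w_y+W_{t+1}(y)+\Delta_t(x,y)\big).
$$

By backward induction, any continuation from epoch $t$ and host $x$ has value

$$
W_t(x)-\mathbb E\Big[\sum_{i}\Delta_i(x_{i-1},x_i)\Big], \tag{B-1}
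$$

where the sum is over the epochs $i\ge t$ at which a click occurs.

Our baseline potential is $W^0_t(x)=K_te^{qd_x}$, with $K_t$ chosen below. Put

$$
\psi(z)=pe^{-qz}+qe^{pz}-1,\qquad \omega_t(s,d)=\frac{K_t}{p}e^{qs}-K_{t+1}e^{qd}.
$$

Since $pM(s-d)e^{qd}=e^{qs}(1+\psi(s-d))$, the baseline reduced costs are

$$
\Delta^0_t(x,y)=\frac{K_t}{p}e^{qs_y}\,\psi(s_y-d_x)+\big[\omega_t(s_y,d_y)-w_y\big]. \tag{B-2}
$$

We have $\psi(0)=\psi'(0)=0$ and $\psi''>0$. Thus $\psi(z)=\Theta(z^2)$ and $\psi'(z)=O(|z|)$ for $|z|\le1$. The first term of (B-2) penalizes a mismatch of addresses.

**Step 2: The horizon.** Let $Z=\max\{Z_0,R+k\}$ and $D=1/Z$. Let $J$ be the least integer with $p^J\le D^7$. Set

$$
T=R+J,\qquad \rho=pe^{-qD},\qquad h=\rho^J,\qquad g=\frac{(p-\rho)h}{\sqrt p}.
$$

Then $J=O(\log Z)$, $T\le2Z$, $h=\Theta(D^7)$ and $g=\Theta(hD)$. Define $K_t=1-H_t$, where $H_{T+1}=1$ and

$$
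H_t=\rho H_{t+1}\quad(R<t\le T),\qquad H_t=pH_{t+1}-g\quad(t\le R).
$$

Thus $H_{R+1}=h$, and $-g/q\le H_t\le ph$ for $t\le R$. In particular, $K_t\ge0$ always, and $K_t=1+O(h)$ for $t\le R+1$.

With $\bar\omega(s,d)=e^{qs}/p-e^{qd}$, we have

$$
\omega_t(s,d)=\bar\omega(s,d)+\frac{e^{qs}}{p}\,\pi_t,\qquad \pi_t=pe^{q(d-s)}H_{t+1}-H_t. \tag{B-3}
$$

Every article other than $x_0$ will be of one of two kinds:

- a *central* article has $s,d=O(D^2)$ and $w=\bar\omega(s,d)+g/p+O(hD^2)$;
- an *exit* article has $s=O(JD)$, $d=s-D$ and $w=\bar\omega(s,d)$.

The bracket $\omega_t(s,d)-w$ in (B-2) then satisfies the following bounds.

| | $t\le R$ | $t>R$ |
|---|---|---|
| central | $O(hD^2)$ in absolute value | nonnegative |
| exit | at least $\Omega(hD)$ | zero |

We verify them from (B-3). If $s,d=O(D^2)$ and $t\le R$, then

$$
\pi_t=g+p(e^{q(d-s)}-1)H_{t+1}=g+O(hD^2).
$$

This gives the first entry. It also shows that an article with $s,d=O(D^2)$ is central whenever $w=\omega_t(s,d)+O(hD^2)$ for some $t\le R$.

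For a central article and $t>R$, we have $H_{t+1}\ge h/p$, so

$$
e^{qs}\pi_t=e^{qs}(pe^{q(d-s)}-\rho)H_{t+1}\ge(1-O(D))\frac g{\sqrt p}=g+\Omega(hD).
$$

For an exit article, $\pi_t=\rho H_{t+1}-H_t$. This vanishes for $t>R$. For $t\le R$ it equals $g-(p-\rho)H_{t+1}\ge(1-\sqrt p)g$.

**Step 3: The articles.** Set

$$
\chi=\frac p2\min_j\lambda_j,\qquad \delta=\frac{\chi^RD^9}{n^2}\le h,\qquad \xi_u=\frac{\delta u}{n}\quad(0\le u<n).
$$

Divide the forks and registers into at most $Z$ *zones*. Each register is a zone, and the forks of each layer form a zone. Node number $i\in\{0,\dots,n-1\}$ of zone number $j\in\{1,\dots,Z\}$ receives the address $a(v)=jD^3+ih/n$.

*Register articles.* For a register $r$ in layer $t$, put $B_r=K_te^{qa(r)}/p$ and $E_r=e^{qa(r^+)}$. Each copy of $(r,u)$ has

$$
s=a(r)+\log(1+\xi_u),\qquad e^{qd}=E_r+\xi_u^2,\qquad w=B_r(1+q\xi_u)-K_{t+1}e^{qd}.
$$

Thus $s=a(r)+O(\delta)$ and $d=a(r^+)+O(\delta^2)$. Since $pM(\log(1+\xi))=1+q\xi$, each such article $y$ satisfies

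$$
\Delta^0_t(x,y)=0\quad\text{when }d_x=a(r). \tag{B-4}
$$

By (B-2), $w=\omega_t(s,d)+O(\delta^2)$, so these articles are central.

*Addresses of tests.* For the same register, put $\kappa_r=K_{t+1}-K_{R+1}=h-H_{t+1}$. Then $qh\le\kappa_r=O(h)$. A copy $y$ of $(r,u')$ satisfies $w_y+W^0_{R+1}(y)=Q_r(\xi_{u'})$, where

$$
Q_r(\xi)=B_r(1+q\xi)-\kappa_r(E_r+\xi^2).
$$

Let $v$ be a test labeled $(r,u)$. The function $Q_r(\xi)+\kappa_r(\xi-\xi_u)^2$ is affine in $\xi$. Write it as $F_v+G_v(1+\xi)$, so that $F_v=pB_r+O(h)$ and $G_v=qB_r+O(h)$. Assign $v$ to the zone of $r$, with address

$$
a(v)=a(r)+\log\frac{qF_v}{pG_v}=a(r)+O(h).
$$

For a copy $y$ of $(r,u')$, this gives $M(s_y-a(v))F_v=F_v+G_v(1+\xi_{u'})$. Therefore

$$
M(s_y-a(v))F_v-w_y-W^0_{R+1}(y)=\kappa_r(\xi_{u'}-\xi_u)^2. \tag{B-5}
$$

Take $u'=u$, so that (B-5) vanishes. Replacing $F_v$ by $K_Re^{qa(v)}$ turns its left side into $\Delta^0_R$ for a host with destination $a(v)$. By (B-2) and the table, that quantity is $O(h^2)+O(hD^2)$. Since $M\ge1$,

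$$
F_v=K_Re^{qa(v)}+O(hD^2). \tag{B-6}
$$

*Arc articles.* An arc from a fork $v$ in layer $t$ to a node $v'$ has $s=a(v)$, $d=a(v')$ and

$$
w=\begin{cases}\omega_t(s,d)&\text{if }t<R-1,\\ K_te^{qs}/p-F_{v'}&\text{if }t=R-1.\end{cases}
$$

It is central in both cases, by (B-6) in the second.

*Remaining articles.* For each register $r$ and each $j=1,\dots,J$, add $\ell$ copies of the exit article with $s=a(r^+)-(j-1)D$. These are the auxiliary articles, and they point to no node. The landing article has $s=d=a(\text{root})$ and value $w^\circ$.

All addresses are $O(JD)=O(\log Z/Z)$, and all values are $w^\circ+O(JD)$. For large $Z_0$, all articles therefore lie well inside a fixed ball contained in $\mathcal O$, and every offered link is clicked with probability at least $\chi$. The number of articles is polynomial in $n$. It is at least $1+\ell(R-1)+\ell J\ge T+\ell$, as the formulation requires.

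**Step 4: The potential.** For $t\le R$, call $(t,x)$ *on schedule* if $x$ points to a node of layer $t$. Let $\alpha=hD^{3/2}$, and define

$$
W_t(x)=\begin{cases}
F_v&\text{if }t=R\text{ and }x\text{ points to the test }v,\\
W^0_t(x)+\alpha&\text{if }t\le R\text{ and }(t,x)\text{ is not on schedule},\\
W^0_t(x)&\text{otherwise.}
\end{cases}
$$

By (B-6), $|W_t-W^0_t|\le\alpha$ everywhere. We claim that for every $y\ne x_0$:

- **(a)** if $t>R$, or $(t,x)$ is not on schedule, then $\Delta_t(x,y)\ge0$;
- **(b)** if $(t,x)$ is on schedule and $y$ is legal, then $|\Delta_t(x,y)|=O(\delta^3)$;
- **(c)** if $(t,x)$ is on schedule and $y$ is not legal, then $\Delta_t(x,y)\ge\Omega(h\delta^2/n^2)$.

For $t>R$, we have $\Delta_t=\Delta^0_t\ge0$ by (B-2) and the table. For $t\le R$ and a host that is not on schedule,

$$
\Delta_t(x,y)\ge\Delta^0_t(x,y)+\big(M(s_y-d_x)-1\big)\alpha\ge-O(hD^2)+\Omega(hD^{3/2})\ge0.
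$$

This proves (a).

For (b) and (c), let $x$ point to a node $v$ of layer $t$. Then $d_x=a(v)+O(\delta^2)$, and $d_x=a(v)$ exactly if $v$ is a test. Assign an arc article to the zone of its tail, and a register article to the zone of its register. The following five cases are exhaustive.

1. *The article $y$ is an exit article.* It is not legal, and the table gives $\Delta_t\ge\Omega(hD)-O(\alpha)=\Omega(hD)$.

2. *The article $y$ belongs to a zone other than that of $v$.* It is not legal, and $|s_y-d_x|\ge D^3-O(h)$. Hence $\Delta_t\ge\Omega(D^6)-O(\alpha)=\Omega(D^6)$.

3. *The zones agree and $v$ is a fork.* Then $y$ is an arc leaving layer $t$, so $w_y+W_{t+1}(y)=K_te^{qs_y}/p$. Consequently $\Delta_t=K_te^{qs_y}\psi(s_y-d_x)/p$. If $y$ leaves $v$, this is $O(\delta^4)$. Otherwise $|s_y-d_x|\ge h/(2n)$, and it is $\Omega(h^2/n^2)$.

4. *The zones agree and $v$ is a register.* Then $y$ is legal, and $\Delta_t=\Delta^0_t$ because $t\le R-2$. By (B-2) and (B-4),
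$$
\Delta_t=\frac{K_t}{p}e^{qs_y}\big(\psi(s_y-d_x)-\psi(s_y-a(v))\big).
$$
The two arguments are $O(\delta)$ and differ by $O(\delta^2)$. Thus $|\Delta_t|=O(\delta^3)$.

5. *The zones agree and $v$ is a test.* Then $\Delta_R$ is given by (B-5). It is zero if $y$ is legal, and at least $qh\delta^2/n^2$ otherwise.

This proves (b) and (c).

**Step 5: The gap.** Fix a legal history at epoch $t\le R$ with host $x$.

Suppose a legal continuation exists, and follow it through epoch $R$. A reader who is still present is then on a copy of some $(r,u)$, whose destination is $a(r^+)+O(\delta^2)$. At epoch $R+j$, offer the $\ell$ copies of the $j$th exit article of $r$. By (B-2) and the table, the reduced cost is $O(\delta^4)$ for $j=1$ and zero afterwards. By (b) and (B-1), this continuation has value at least

$$
W_t(x)-O(Z\delta^3).
$$

Now take a continuation that is not legal. Some sequence of at most $R$ clicks consists of legal clicks followed by one that is not legal. This sequence has probability at least $\chi^R$, and (c) applies to its last click. All reduced costs are at least $-O(\delta^3)$. Since $\chi^Rh/n^2=\Theta(Z^2\delta)$, the value of this continuation is at most

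$$
W_t(x)+O(Z\delta^3)-\Omega(Z^2\delta^3).
$$

For large $Z_0$, the threshold $\theta_t(x)=W_t(x)-Z^{3/2}\delta^3$ separates the two bounds, with margin at least $3\delta^3$ on each side.

**Step 6: Rounding.** Changing every $b_y$, $c_y$ and $w_y$ by at most $\zeta$ changes each click probability by $O(\zeta)$. Under any plan, the law of the click sequence changes by $O(T\zeta)$ in total variation, so the value changes by $O(T^2\zeta)$.

Round the parameters and thresholds to rationals with error at most $\zeta=\delta^3/Z^3$. The articles stay in $\mathcal O$, and a margin of $\sigma=\delta^3$ remains. As $Z=O(n)$, we have $\sigma\ge2^{-O(R)}n^{-O(1)}$. The rounding requires $O(R+\log n)$ bits of each of the elementary expressions above, which can be computed in polynomial time. Restoring the original unit of value multiplies $\sigma$ by a constant. ∎

## C The lower bounds

We first record three tools.

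**Choices.** A *provider's choice* among given nodes is a fork with $\ell$ parallel arcs to each. She can win from it exactly when she can win from at least one of those nodes. A *reader's choice* among at most $\ell$ nodes is a fork with exactly $\ell$ arcs, at least one to each. The provider can win from it exactly when she can win from all of them.

A tree of $j$ layers implements a reader's choice among up to $\ell^j$ nodes. A choice with one option is a *delay*. We insert delays as needed to put all tests in the last layer and keep registers out of the preceding one.

**The game of a formula.** Let $\varphi$ be a formula in $m$ variables, with binary AND and OR gates, negations only at variables, and depth $f$. Set $j=\lceil\sqrt{m/\log_2\ell}\,\rceil$. Divide the variables into $j+O(1)$ blocks, each of size at most $\lfloor j\log_2\ell\rfloor$.

The game $G(\varphi)$ starts with one register per block, in consecutive layers. The values of a register are the at most $\ell^j$ assignments to its block. Play then descends the formula, with provider's choices at OR gates and reader's choices at AND gates. A literal whose variable lies in block $r$ is replaced by a reader's choice, in $j$ layers, among the tests $(r,u)$ for which $u$ falsifies it.

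The provider wins from a literal exactly when the written assignment satisfies it. She therefore wins $G(\varphi)$ exactly when $\varphi$ is satisfiable. The game has at most $2j+f+O(1)$ layers. For $f=O(\sqrt m)$, Proposition 2 gives an instance with

$$
j\le T\le2j+f+O(\log m),\qquad N,\ 1/\sigma\le2^{O(\sqrt m)}. \tag{C-1}
$$

**From policies to decisions.** By Proposition 2 and the Observation, the provider wins a game exactly when $V^*>\theta_1(x_0)$. Given an algorithm with error at most $\sigma/(2T\max_yw_y)$, we can write out its plan using at most $\ell^T$ calls, and evaluate that plan in time $\ell^TN^{O(1)}$. Its value is within $\sigma/2$ of $V^*$, so comparing it with $\theta_1(x_0)$ also decides the game.

**Proof of Proposition 3.** Take $\varphi=\bigwedge_{i=1}^m(z_i\vee\neg z_i)$, written with depth $O(\log m)$. Insert a delay after the last register of $G(\varphi)$. For each $z\in\{0,1\}^m$, consider a legal history that writes $z$ and then follows one fixed arc of this delay. These $2^m$ histories have the same epoch and host. The provider can win from each, so by Proposition 2 all their optimal continuations are legal.

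Suppose one plan is a legal continuation for both $z$ and $z'$, where $z_i\ne z'_i$. A legal plan offers every arc of each reader's choice that it reaches. It therefore reaches the $i$th OR gate, where it offers an arc toward one of the two literals. That literal is false under one of the assignments, say $z$.

The reader can then reach the test $(r,u)$, where $r$ is the block of variable $i$ and $u$ is the restriction of $z$ to it. There the plan offers all copies of $(r,u)$. One of them belongs to the history of $z$, which is a contradiction.

Finally, (C-1) gives $(T^2/4)\log_2\ell\le m+O(\sqrt m\log m)$ and $T=\Theta(\sqrt m)$. Hence $2^m\ge\ell^{T^2/4-O(T\log T)}$. ∎

**Proof of Proposition 4.** Depth-first evaluation of the Bellman recursion has depth $T\le N$. As noted in §A, it handles numbers of polynomial length. The decision problem is therefore in PSPACE.

Deciding the truth of a quantified Boolean formula $\Phi$ is PSPACE-complete (Stockmeyer and Meyer 1973). Take $\Phi$ in prenex form, with negations only at variables. For each variable $z_i$ in order, create a choice between two registers $r_{i,0}$ and $r_{i,1}$, each with the single value $0$. The choice is the provider's if $z_i$ is existential and the reader's if it is universal.

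Both registers lead to the next variable's choice. After the last variable, they lead to the quantifier-free formula, whose gates are represented by choices as above. Represent the literal $z_i$ by the test $(r_{i,0},0)$, and $\neg z_i$ by the test $(r_{i,1},0)$. Visiting $r_{i,a}$ amounts to setting $z_i=a$, so the provider wins exactly when $\Phi$ is true. Proposition 2 completes the reduction.

For the second assertion, let the root be a provider's choice between the games of $\Phi$ and $\neg\Phi$. She can win, so every optimal plan is legal. Each link in its first assortment thus leads to a position that has a legal continuation. That position lies in the game of the true formula, so the assortment reveals whether $\Phi$ is true. ∎

**Proof of Proposition 5.** A polynomial-size circuit of polylogarithmic depth with $m$ inputs unfolds into a formula of depth $f=(\log m)^{O(1)}$. By (C-1), the corresponding instance satisfies $\ell^{T^2/4}\le2^{m+o(m)}$, while $N$ and $\ell^T$ are $2^{O(\sqrt m)}$. An exact algorithm as in part 1 would decide satisfiability in time $2^{(1-4\eta)m+o(m)}$, contradicting NC-SETH.

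A CNF formula of length $L$ can be written with depth $O(\log L)$ and, after adding unused variables, with $m=L$. Then $T=O(\sqrt L)$. An algorithm as in part 2 would decide satisfiability in time $2^{O(L^{1-\eta/2})}$, contradicting the Satisfiability Hypothesis. ∎

**Proof of Proposition 6.** For part 1, we use the W[1]-completeness of deciding whether a graph has a clique of size $k$, with parameter $k$ (Downey and Fellows 1995). Given a graph on $\nu\ge k\ge2$ vertices, create consecutive registers $r_1,\dots,r_k$ whose values are the vertices.

The reader then chooses indices $i<i'$ and vertices $u,u'$ that are equal or nonadjacent. The provider chooses between the tests $(r_i,u)$ and $(r_{i'},u')$. She can answer every challenge exactly when she wrote a clique of size $k$.

This game has size $\nu^{O(1)}$ and $k+O(\log\nu)$ layers. Hence $\ell^T$ and $1/\sigma$ are at most $2^{O(k)}\nu^{O(1)}$. A fully polynomial scheme would decide the game in time $2^{O(k)}\nu^{O(1)}$, giving FPT = W[1].

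For part 2, use the instance built from a CNF formula of length $L$ in the preceding proof. By (C-1), an error with $\log(1/\varepsilon)=O(\sqrt L)$ suffices to decide it. The stated running time would again decide satisfiability in time $2^{O(L^{1-\eta/2})}$.

For part 3, compactness bounds the total click probability of every assortment by a constant $\bar p<1$. It also bounds click values from above and $V^*$ away from zero. Under any plan, the clicks after epoch $T'$ therefore contribute at most $O(\bar p^{\,T'})V^*$, which is at most $\varepsilon V^*$ for some $T'=O(\log(1/\varepsilon))$. Apply Proposition 1 with horizon $\min\{T,T'\}$, and offer arbitrary unread articles afterwards. ∎
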